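# Global existence and finite time stability of nonlinear generalized proportional fractional delayed systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized proportional fractional systems of order $0<\alpha<1$, Caputo systems included, with one constant delay and a locally Lipschitz right-hand side. We ask when the trajectories issued from a ball of initial functions have a common bound on $[0,T]$, that is, when the system is finite time stable for some bound. For any fixed $s>1$, this holds if and only if the solution exists on $[0,T]$ for each measurable initial function in the ball and each small additive disturbance of Gevrey order $s$. For scalar systems the disturbances can be omitted. In higher dimensions the threshold $s>1$ is sharp: an explicit autonomous planar system has global solutions for all bounded measurable initial functions and all analytic disturbances, yet has unbounded reachable sets. In particular, the Lin–Sontag–Wang theorem on bounded reachability fails for every order $0<\alpha<1$. Unbounded reachable sets also occur for a three-dimensional polynomial system with global solutions and for a globally asymptotically stable planar system.

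## 1. Introduction

A system is finite time stable when initial data of size at most $c_1$ produce trajectories of size less than $c_2$ on a given interval $[0,T]$. For fractional systems with delay, this property is usually derived from an integral inequality [8, 16]. Zitane and Torres [22] did so for generalized proportional fractional systems (GPFSs), which are built on the derivative of Jarad et al. [14].

We study their model with an additive disturbance $d$:
$$
\begin{cases}
{}^C\!D_0^{\alpha,\mu}y(t)=e^{-\lambda t}\big[F(t,y(t),y(t-\tau))+d(t)\big], & t\ge0,\\
y(t)=\phi(t), & t\in[-\tau,0].
\end{cases}\tag{1}
$$
Throughout, $0<\alpha<1$, $0<\mu\le1$, $\lambda=(1-\mu)/\mu$ and $\tau>0$. The map $F:[0,\infty)\times\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is continuous, and Lipschitz in its last two arguments on bounded sets. The choice $\mu=1$ gives Caputo systems.

In [22], $F=Ay+By(\cdot-\tau)+f$ with $f$ globally Lipschitz, so some bound $c_2$ always exists. Nonlinear integral inequalities [15, 21] replace this hypothesis by growth restrictions. Without such restrictions, a question comes before any estimate: *if every solution exists on $[0,T]$, is there any $c_2$ for which the system is finite time stable?*

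In integer order, this is the question of whether forward completeness implies bounded reachability. Lin, Sontag and Wang [17] proved that it does for ordinary differential equations with measurable inputs. Their theorem underlies converse Lyapunov theory; see [2], and [3] for recent work in infinite dimensions. For delay equations, Mancilla-Aguilar and Haimovich [19] showed that the implication fails when only continuous initial functions are tested. Brivadis, Chaillet, Mironchenko and Wirth [5] restored it for autonomous systems with discrete delays by testing all bounded measurable initial functions. They deduced that global asymptotic stability is then uniform.

The classical argument absorbs small errors by running the flow backwards and adjusting the initial state. This is not available for fractional systems, where the map $y(0)\mapsto y(t)$ need not even be injective [6]. To our knowledge, the fractional question has not been settled. We prove the following.

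**(i)** Let $s>1$. System (1) is finite time stable for some $c_2$ if and only if its solutions exist on $[0,T]$ for all measurable initial functions of size at most $c_1$ and all small disturbances of Gevrey order $s$. If $n=1$, or if $F$ is affine in the delayed state, no disturbance is needed (Theorem 1).

**(ii)** For $n\ge2$ this is false when $s=1$, even for autonomous analytic systems. Hence the theorems of [17] and [5] extend to no order $\alpha\in(0,1)$ (Theorem 2).

**(iii)** For $\mu<1$ and autonomous $F$ vanishing at the origin, an analogous criterion with bounded disturbances characterizes uniform exponential decay on a ball (Theorem 3). Global asymptotic stability alone does not give a finite time bound (Example 1).

These criteria decide whether a bound $c_2$ exists. They do not compute it.

The proof of (i) follows a relaxed trajectory up to its escape time, an idea of Ingalls, Sontag and Wang [13] for differential inclusions. Its weighted fixed point resembles the source term method of [18]. The additional ingredient is a splitting of the fractional kernel that lets a Gevrey disturbance erase the memory of each error. Result (ii) rests on the impossibility of doing this analytically. This is a one-sided relative of the unique continuation property of fractional operators, for which see [10].

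## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. Put
$$
k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)}\mathbf 1_{t>0},\qquad I^\alpha h(t)=\int_0^tk(t-\sigma)h(\sigma)\,d\sigma,\qquad Vh=\mu^{-\alpha}e^{-\lambda t}I^\alpha h .
$$

**Definition 1** (See [14]). The generalized proportional integral and Caputo derivative are
$$
I_0^{\alpha,\mu}h=\mu^{-\alpha}e^{-\lambda t}I^\alpha(e^{\lambda\,\cdot}h),\qquad {}^C\!D_0^{\alpha,\mu}h=I_0^{1-\alpha,\mu}\big((1-\mu)h+\mu h'\big).
$$

**Definition 2.** A *history* is a bounded Borel function $\phi:[-\tau,0]\to\mathbb R^n$. Let $d$ be measurable and locally bounded. As in [22], a *solution* of (1) is a mild solution: it equals $\phi$ on $[-\tau,0]$, is continuous for $t\ge0$, and satisfies
$$
y=e^{-\lambda t}\phi(0)+V\big[F(\cdot,y,y(\cdot-\tau))+d\big].\tag{2}
$$

For bounded $h$ one has
$$
|I^\alpha h(t)-I^\alpha h(t')|\le \frac{2\|h\|_\infty}{\Gamma(1+\alpha)}\,|t-t'|^\alpha .\tag{3}
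$$
Hence $V$ maps weak-* convergent sequences in $L^\infty(0,b)$ to uniformly convergent ones. By the contraction principle (see [11, Chapter 12]), equation (2) has a unique maximal solution on an interval $[0,t_{\max})$. By (3), this solution is unbounded if $t_{\max}<\infty$.

We also use the fractional Grönwall inequality [1]. If $m\ge0$ is continuous and $m\le a+LI^\alpha m$ with constants $a,L\ge0$, then $m(t)\le aE_\alpha(Lt^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function.

**Definition 3.** System (1) is *finite time stable* with respect to $\{c_1,c_2,T\}$ if, for $d=0$ and every continuous history with $\|\phi\|_\infty\le c_1$, the solution exists on $[0,T]$ and satisfies $|y|<c_2$ there.

**Definition 4.** For $s\ge1$, the *Gevrey norm* of a smooth function on an interval is
$$
\|g\|_{(s)}=\sum_{m\ge0}\frac{\|g^{(m)}\|_\infty}{m!^{\,s}} .
$$

By the Leibniz rule, this norm is submultiplicative. If $\|g\|_{(1)}<\infty$ on $[0,T]$, then $g$ extends analytically to a neighbourhood of $[0,T]$.

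**Lemma 1.** *Suppose (1) is finite time stable with respect to $\{c_1,c_2,T\}$. Then there is $\delta>0$ such that, for every history with $\|\phi\|_\infty\le c_1$ and every $d$ with $\|d\|_\infty\le\delta$, the solution exists on $[0,T]$ and satisfies $|y|<c_2+1$.*

*Proof.* Let $L$ be a Lipschitz constant of $F$ for $t\le T$ and arguments of norm at most $c_2+1$. Choose a continuous history $\tilde\phi$ with $\|\tilde\phi\|_\infty\le c_1$ and $\tilde\phi(0)=\phi(0)$, close to $\phi$ in $L^{2/\alpha}$. Let $\tilde y$ be its undisturbed solution, and put $m(t)=\max_{[0,t]}|y-\tilde y|$. As long as $m\le1$,
$$
m\le a+2L\mu^{-\alpha}I^\alpha m,\qquad a=\mu^{-\alpha}\sup_{[0,T]}I^\alpha\big(\delta+L|\phi-\tilde\phi|(\cdot-\tau)\mathbf 1_{[0,\tau)}\big).
$$
By Hölder's inequality, we can fix $\delta$ independently of $\phi$, and then choose $\tilde\phi$, so that $aE_\alpha(2L\mu^{-\alpha}T^\alpha)\le\frac12$. Then $m\le\frac12$ on all of $[0,T]$. ∎

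**Lemma 2.** *Let $y_\nu$ be undisturbed solutions with histories $\|\phi_\nu\|_\infty\le c_1$. Suppose that, for each integer $R>c_1$, $|y_\nu|$ reaches $R$ for all large $\nu$, and that the first passage times $T_\nu^R$ are bounded in $\nu$. Then, along a subsequence, $y_\nu$ converges locally uniformly on some interval $[0,t_*)$, $0<t_*\le\sup_{\nu,R}T_\nu^R$, to an unbounded function*
$$
\bar y=e^{-\lambda t}\bar y(0)+V\bar h ,
$$
*where $\bar h$ is locally bounded and equals $F(t,\bar y(t),\bar y(t-\tau))$ for $t\ge\tau$. Moreover, for every $b<t_*$,*
$$
r_\nu(t):=\big[F(t,\bar y(t),\phi_\nu(t-\tau))-\bar h(t)\big]\mathbf 1_{[0,\tau)}(t)\longrightarrow0\quad\text{weak-* in }L^\infty(0,b).\tag{4}
$$

*Proof.* On $[0,T_\nu^R]$, the functions $h_\nu=F(\cdot,y_\nu,y_\nu(\cdot-\tau))$ are bounded uniformly in $\nu$. By (3), the $y_\nu$ are uniformly Hölder continuous there. So $T_\nu^{R+1}-T_\nu^R$ has a positive lower bound depending only on $R$.

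Pass to a subsequence with $T_\nu^R\to T^R$ for each $R$. The $T^R$ increase strictly to a limit $t_*$. Along a further subsequence, $y_\nu\to\bar y$ uniformly and $h_\nu\to\bar h$ weak-* on each $[0,T^R]$. Then $|\bar y(T^R)|=R$. The other claims follow from (2) and the uniform continuity of $F$ on bounded sets. ∎

The next lemma splits the kernel into a very short part and a very smooth part.

**Lemma 3.** *Let $s>1$ and $q>\max\{1,2/(s-1)\}$. There is $C_0\ge1$ such that, for each $\varrho\in(0,1]$, we can write $k=P_\varrho+S_\varrho$ on $\mathbb R$, where:*

*(a) $P_\varrho$ vanishes for $|x|\ge\varrho/2$, and $|P_\varrho(x)|\le C_0|x|^{\alpha-1}e^{-\omega|x|}$ with $\omega=q(2/\varrho)^{q+1}$;*

*(b) $\|S_\varrho\|_{(s)}\le C_0\,\varrho\exp(\varrho^{-q})$, and every $S_\varrho^{(m)}(x)$ is continuous in $(\varrho,x)$.*

*Proof.* Put $s'=(1+s)/2$ and choose an integer $p\ge1$ with $s-\frac1{2p}\ge s'$. Let
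$$
\eta(x)=\frac1{2\pi}\int_{\mathbb R}e^{ix\zeta-\zeta^{2p}}d\zeta,\qquad H(x)=\int_{-\infty}^x\eta .
$$
Shift the contour to $\operatorname{Im}\zeta=\pm3$ and use $|\zeta|^m\le m!^{1/(2p)}e^{|\zeta|^{2p}/2}$. This gives $|\eta^{(m)}(x)|\le Cm!^{1/(2p)}e^{-3|x|}$. Since $\int\eta=1$, also $|H(x)-\mathbf 1_{x>0}|\le Ce^{-3|x|}$.

For $x>0$ we have $k(x)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\sigma^{-\alpha}e^{-\sigma x}d\sigma$. For $x\in\mathbb R$, let $k_0(x)$ be the same expression with the integral taken over $(0,1)$. Then
$$
0\le k-k_0\le e^{-x}k\quad(x>0),\qquad |k_0^{(m)}(x)|\le C\max\{1,e^{-x}\}.
$$
Therefore $S=Hk_0$ satisfies
$$
|k(x)-S(x)|\le C|x|^{\alpha-1}e^{-|x|},\qquad \|S^{(m)}\|_\infty\le C^{m+1}m!^{1/(2p)} .
$$

Take a cutoff $\chi$ equal to $1$ on $[-\frac14,\frac14]$, supported in $[-\frac12,\frac12]$, with $|\chi^{(m)}|\le C^{m+1}m!^{s'}$. Such cutoffs exist because $s'>1$ [12, Chapter 1]. With $S^\omega(x)=\omega^{1-\alpha}S(\omega x)$, define
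$$
P_\varrho=\chi(x/\varrho)(k-S^\omega),\qquad S_\varrho=(1-\chi(x/\varrho))k+\chi(x/\varrho)S^\omega .
$$
Since $k(x)=\omega^{1-\alpha}k(\omega x)$, (a) follows.

For (b), use $\sum_mA^m/m!^{\,\beta}\le C_\beta\exp(C_\beta A^{1/\beta})$, valid for $A,\beta>0$. On $[\varrho/4,\infty)$ we have $|k^{(m)}|\le m!(4/\varrho)^{m+1}$. So the norm of $k$ on that interval, and the norm of $\chi(\cdot/\varrho)$, are at most $\exp(C\varrho^{-2/(s-1)})$. Also $\|S^\omega\|_{(s)}\le\exp(C\omega^{1/s'})$. Hence
$$
\log\|S_\varrho\|_{(s)}\le C\big(\varrho^{-2/(s-1)}+\varrho^{-(q+1)/s'}\big).
$$
Both $2/(s-1)$ and $(q+1)/s'$ are smaller than $q$, which gives the bound in (b). Continuity is clear from the formula. ∎

The following lemma has no counterpart for $\alpha=1$.

**Lemma 4.** *Let $g\in L^\infty(0,b)$ be real valued, and put*
$$
\gamma_j=\frac{(1-\alpha)(2-\alpha)\cdots(j-\alpha)}{j!}\quad(\gamma_0=1),\qquad m_j=\int_0^b\sigma^{\alpha-1-j}g(b-\sigma)\,d\sigma .
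$$

*(a) If $|g(t)|\le C(b-t)^J$ for an integer $J\ge1$, then, as $\delta\downarrow0$,*
$$
\Gamma(\alpha)I^\alpha g(b-\delta)=\sum_{j=0}^J\gamma_jm_j\delta^j+o(\delta^J).
$$

*(b) Suppose $|g(t)|\le C_Me^{-M/(b-t)}$ for every $M$, and let $\psi$ be analytic near $b$. Suppose there are points $t_\nu<b$, $t_\nu\to b$, with $(\psi+I^\alpha g)(t_\nu)=O((b-t_\nu)^J)$ for every $J$. Then $g=0$ almost everywhere near $b$.*

*Proof.* (a) The left side equals $\int_\delta^b(\sigma-\delta)^{\alpha-1}g(b-\sigma)\,d\sigma$. The range $\sigma<2\delta$ contributes $O(\delta^{J+\alpha})$ to this integral and to each $m_j\delta^j$. For $\sigma\ge2\delta$, the binomial series and $0<\gamma_j\le1$ give
$$
\Big|(\sigma-\delta)^{\alpha-1}-\sum_{j\le J}\gamma_j\delta^j\sigma^{\alpha-1-j}\Big|\le2\,\delta^J\,\frac{\delta}{\sigma}\,\sigma^{\alpha-1-J}.
$$
Dominated convergence proves (a).

(b) By (a), $\psi+I^\alpha g$ has an asymptotic expansion in powers of $b-t$. The hypothesis on $t_\nu$ forces all its coefficients to vanish, so
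$$
\gamma_j|m_j|=\Gamma(\alpha)\,|\psi^{(j)}(b)|/j! .
$$
Since $\gamma_j\ge(1-\alpha)/j$ for $j\ge1$, we get $|m_j|\le CR^j$ for some $R>0$.

Now $m_j=\int\rho^jG(\rho)\,d\rho$, where $G(\rho)=\rho^{-1-\alpha}g(b-1/\rho)\mathbf 1_{\rho>1/b}$. This function lies in $L^2$ and decays faster than every exponential. Its Fourier transform is therefore the entire function $\sum m_j(-i\zeta)^j/j!$, which is bounded by $Ce^{R|\zeta|}$. By the Paley–Wiener theorem [20, Theorem 19.3], $G$ vanishes for $\rho>R$. ∎

We end with two facts on scalar equations. The density in the proof is the classical overshoot law of a stable subordinator [4].

**Lemma 5.** *(a) Suppose $x=e^{-\lambda t}x(0)+Vh$, with $h$ bounded, reaches a level $R>|x(0)|$ for the first time at $t_1$. Then there is no interval $(t_0,t_1)$ on which $h\le0$ almost everywhere. The symmetric statement holds for the level $-R$.*

*(b) Let $b,\kappa>0$. If $a$ is large enough, no continuous function on $[0,b]$ satisfies $x\ge e^{-\lambda t}a+V(\kappa x^2-1)$.*

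*Proof.* (a) Put $X=e^{\lambda t}x$, extended by $x(0)$ to $t<0$. Then $X(\sigma)<X(t_1)$ for $\sigma<t_1$. For $\sigma<t_0$, let
$$
\Pi(\sigma)=\frac{\sin\pi\alpha}{\pi}\Big(\frac{t_1-t_0}{t_0-\sigma}\Big)^{\alpha}\frac1{t_1-\sigma}.
$$
Since $\int_0^\infty v^{-\alpha}(1+v)^{-1}dv=\pi/\sin\pi\alpha$, this is a probability density. For $r<t_0$, the substitution $v=\frac{(t_0-\sigma)(t_1-r)}{(t_1-t_0)(\sigma-r)}$ gives $\int_r^{t_0}\Pi(\sigma)k(\sigma-r)\,d\sigma=k(t_1-r)$. By Fubini's theorem,
$$
X(t_1)=\int_{-\infty}^{t_0}\Pi X\,d\sigma+\mu^{-\alpha}\int_{t_0}^{t_1}k(t_1-\sigma)h(\sigma)\,d\sigma .
$$
The first term is smaller than $X(t_1)$, so the second is positive.

(b) For large $a$, the inequality gives $x\ge U:=a'+\kappa'\int_0^tx^2$, where
$$
a'=e^{-\lambda b}\Big(a-\frac{b^\alpha}{\mu^\alpha\Gamma(1+\alpha)}\Big)>0,\qquad\kappa'=\kappa e^{-\lambda b}k(b).
$$
Thus $U'\ge\kappa'U^2$, which forces $a'\kappa'b<1$. This fails for large $a$. ∎

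## 3. Finite time stability of locally Lipschitz delayed GPFSs

We first show that existence of solutions, if it survives very regular disturbances, forces a common bound.

**Theorem 1.** *Let $c_1,T>0$ and $s>1$. The following are equivalent.*

*(a) System (1) is finite time stable with respect to $\{c_1,c_2,T\}$ for some $c_2$.*

*(b) There is $\delta>0$ such that the solution exists on $[0,T]$ for every history with $\|\phi\|_\infty\le c_1$ and every $d$ with $\|d\|_{(s)}\le\delta$ on $[0,T]$.*

*Suppose in addition that all the sets $\{F(t,y,u):|u|\le c_1\}$ are convex, as happens when $n=1$ or when $F$ is affine in its last argument. Then (a) and (b) are also equivalent to:*

*(c) For $d=0$, the solution exists on $[0,T]$ for every history with $\|\phi\|_\infty\le c_1$.*

*Proof.* Lemma 1 gives (a)⇒(b), and (b)⇒(c) is trivial. Assume that (c) holds and (a) fails. Lemma 2 then provides $\phi_\nu$, $\bar y$, $\bar h$, $r_\nu$ and $t_*\le T$.

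In the convex case, (4) and Mazur's lemma give $\bar h(t)\in\{F(t,\bar y(t),u):|u|\le c_1\}$ for almost every $t<\min\{\tau,t_*\}$. By Filippov's lemma [9], $u$ can be chosen measurably in $t$. So $\bar y$ is itself an undisturbed solution with a history of norm at most $c_1$. It is unbounded, which contradicts (c).

In general we contradict (b). We construct a history and an arbitrarily small disturbance whose solution stays within distance $1$ of $\bar y$ on $[0,t_*)$. Fix $s_1\in(1,s)$, and take $q$, $C_0$, $P_\varrho$, $S_\varrho$ from Lemma 3 for the order $s_1$.

*Step 1: a periodic weight.* For $0\le t<t_*$, let $L(t)\ge1$ be a Lipschitz constant of $F$ for times in $[0,T]$ and arguments of norm at most $1+c_1+\max_{[0,t]}|\bar y|$. Choose $L$ nondecreasing, and put $L(t)=L(0)$ for $t<0$. Set
$$
\kappa=\frac{\alpha\mu^\alpha}{16C_0},\qquad Z=\{0,t_*\}+\tau\mathbb Z .
$$
Let $\varrho_0$ be the $\tau$-periodic function equal to $0$ on $Z$ and to $(\kappa/L)^{1/\alpha}$ on $(t_*-\tau,t_*)\setminus Z$. Define
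$$
\varrho(t)=\inf_\sigma\big(\varrho_0(\sigma)+|t-\sigma|\big),\qquad W=\exp(-\varrho^{-q}),
$$
with $W=0$ on $Z$. The function $\varrho$ is $\tau$-periodic and $1$-Lipschitz, takes values in $[0,1]$, and vanishes exactly on $Z$. As $L$ is nondecreasing,
$$
L\varrho^\alpha\le\kappa\quad\text{on }[0,t_*).\tag{5}
$$

*Step 2: splitting the memory.* With integrals over $[0,t_*)\setminus Z$, define
$$
\mathcal Pr(t)=\mu^{-\alpha}e^{-\lambda t}\int P_{\varrho(\sigma)}(t-\sigma)r(\sigma)\,d\sigma,\qquad 
\mathcal Sr(t)=\int S_{\varrho(\sigma)}(t-\sigma)r(\sigma)\,d\sigma .
$$
Whenever these integrals converge absolutely,
$$
\mathcal Pr=Vr-\mu^{-\alpha}e^{-\lambda t}\mathcal Sr\quad\text{on }[0,t_*).\tag{6}
$$
Since $\varrho(\sigma)\le\sigma$, the function $\mathcal Sr$ vanishes for $t\le0$. We claim that
$$
|r|\le2LW\quad\Longrightarrow\quad|\mathcal Pr|\le\tfrac12W\quad\text{and}\quad\|\mathcal Sr\|_{(s_1)}\le2C_0T.\tag{7}
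$$

The second bound follows from Lemma 3(b), because $L\varrho\le1$. In the first, only points with $|t-\sigma|\le\varrho(\sigma)/2$ contribute. There are none if $t\in Z$. For such points, $\frac12\le\varrho(t)/\varrho(\sigma)\le\frac32$, and so
$$
|\varrho(t)^{-q}-\varrho(\sigma)^{-q}|\le q\big(2/\varrho(\sigma)\big)^{q+1}|t-\sigma| .
$$
Lemma 3(a) therefore gives $|P_{\varrho(\sigma)}(t-\sigma)|\,W(\sigma)\le C_0|t-\sigma|^{\alpha-1}W(t)$. Also $|t-\sigma|\le\varrho(t)$, and $L(\sigma)\le2\kappa\varrho(t)^{-\alpha}$ by (5). Hence
$$
|\mathcal Pr(t)|\le\frac{4C_0\kappa W(t)}{\mu^\alpha\varrho(t)^{\alpha}}\int_{|x|\le\varrho(t)}|x|^{\alpha-1}dx=\tfrac12W(t).
$$

*Step 3: splicing the histories.* Let $0<\varepsilon\le1$. Partition $(0,\min\{\tau,t_*\})\setminus Z$ into intervals $Q_1,Q_2,\dots$ whose closures avoid $Z$. Fix $j$ and let $\nu\to\infty$.

By (4), every derivative of $\mathcal S(r_\nu\mathbf 1_{Q_j})$ tends to zero pointwise. Its $m$th derivative is bounded, uniformly in $\nu$, by a constant independent of $m$ times
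$$
B_m=\int_{Q_j}\|S^{(m)}_{\varrho(\sigma)}\|_\infty\,d\sigma,\qquad\text{and}\qquad\sum_m\frac{B_m}{m!^{s_1}}<\infty .
$$
By equicontinuity, each derivative tends to zero uniformly on $[0,T]$. By dominated convergence in $m$, $\|\mathcal S(r_\nu\mathbf 1_{Q_j})\|_{(s_1)}\to0$ on $[0,T]$. By (6), $\mathcal P(r_\nu\mathbf 1_{Q_j})\to0$ uniformly. These last functions are supported where $\varrho\ge\frac12\inf_{Q_j}\varrho$, and $W$ has a positive lower bound there.

We can thus choose $\nu(j)$ so that $r^j=r_{\nu(j)}\mathbf 1_{Q_j}$ satisfies
$$
|\mathcal Pr^j|\le2^{-j-1}\varepsilon W,\qquad\|\mathcal Sr^j\|_{(s_1)}\le2^{-j}\varepsilon .
$$
Define $\phi(t-\tau)=\phi_{\nu(j)}(t-\tau)$ for $t\in Q_j$, $\phi(0)=\bar y(0)$, and $\phi=0$ elsewhere. This is a history with $\|\phi\|_\infty\le c_1$. Extend $\bar y$ to $[-\tau,0)$ by $\phi$, and put
$$
r^0=\sum_jr^j,\qquad\xi^0=\sum_j\mathcal Pr^j,\qquad g^0=\sum_j\mathcal Sr^j .
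$$
Then $|\xi^0|\le\varepsilon W/2$, $\|g^0\|_{(s_1)}\le\varepsilon$, and
$$
\bar h+r^0=F(\cdot,\bar y,\bar y(\cdot-\tau))\quad\text{a.e. on }[0,t_*).\tag{8}
$$
In particular $r^0$ is locally bounded on $[0,t_*)$. Summing (6) gives $\xi^0=Vr^0-\mu^{-\alpha}e^{-\lambda t}g^0$.

*Step 4: the fixed point.* Let $\mathcal X$ be the set of Borel functions $\xi:[0,t_*)\to\mathbb R^n$ with $|\xi|\le\varepsilon W$, extended by zero to $t<0$. It is complete for the distance $\|\xi-\tilde\xi\|_W=\sup_{t\notin Z}|\xi-\tilde\xi|/W$. Put
$$
N(\xi)=F\big(\cdot,\bar y+\xi,(\bar y+\xi)(\cdot-\tau)\big)-F\big(\cdot,\bar y,\bar y(\cdot-\tau)\big).
$$
Then $N(0)=0$. Because $W$ is $\tau$-periodic,
$$
|N(\xi)-N(\tilde\xi)|\le2LW\,\|\xi-\tilde\xi\|_W .
$$
By (7), the map $\xi\mapsto\xi^0+\mathcal PN(\xi)$ is a contraction of $\mathcal X$ into itself. Let $\xi$ be its fixed point, and set
$$
g=g^0+\mathcal SN(\xi),\qquad d=-I^{1-\alpha}g' .
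$$

We have $\|g\|_{(s_1)}\le(1+2C_0T)\varepsilon$, and $g$ vanishes at $0$ with all its derivatives. Hence $I^\alpha d=-g$ and $d^{(m)}=-I^{1-\alpha}g^{(m+1)}$. As $(m+1)!^{s_1}/m!^{s}$ is bounded, $\|d\|_{(s)}\le C\varepsilon$ with $C$ independent of $\varepsilon$.

By (6), $\xi=V(r^0+N(\xi)+d)$. In particular, $\xi$ is continuous. By (8), $y=\bar y+\xi$ solves (2) on $[0,t_*)$ with history $\phi$ and disturbance $d$. This solution is unbounded, which contradicts (b) for small $\varepsilon$. ∎

We now show that the restriction $s>1$ is necessary. Put
$$
\theta(x)=e^{-\cosh x},\qquad\Phi(x,z)=\frac{x^2\,\theta(x)^2}{\theta(x)^2+z^2}.
$$
The function $\Phi$ equals $x^2$ on the axis $z=0$ and is bounded outside a very thin neighbourhood of it.

**Lemma 6.** *Let $0<b<\infty$ and $v\in L^\infty(0,b)$. Let $x,z$ be continuous on $[0,b)$ and satisfy*
$$
e^{\lambda t}x=\psi_1+I^\alpha h,\qquad e^{\lambda t}z=\psi_2+I^\alpha\big(\theta(x)v\big),\qquad0\le h\le v^2\Phi(x,z),
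$$
*where $h$ is measurable, $\psi_1,\psi_2$ are bounded, and $\psi_2$ is analytic near $b$. Then $x$ and $z$ are bounded.*

*Proof.* Clearly $z$ is bounded. Put $Y=1+\|\psi_1\|_\infty+I^\alpha h$, so that $|x|\le Y$ and $h\le\|v\|_\infty^2Y^2$. Suppose $Y$ is unbounded.

Fix $t<b$, and let $t'>t$ be the first later time with $Y(t')=2Y(t)$. Since $h\ge0$ and $k$ decreases, the interval $[0,t]$ contributes no more to $I^\alpha h(t')$ than to $I^\alpha h(t)$. Therefore
$$
2Y(t)\le Y(t)+\frac{4\|v\|_\infty^2Y(t)^2(b-t)^\alpha}{\Gamma(1+\alpha)} .
$$
So $Y(t)\ge c(b-t)^{-\alpha}$, and $x(t)\ge c'(b-t)^{-\alpha}$ for all $t$ near $b$, with $c,c'>0$. It follows that $\theta(x(t))\le C_Me^{-M/(b-t)}$ for every $M$.

There are times $t_\nu\to b$ at which $z^2\le\theta(x)$. Otherwise $\Phi(x,z)\le x^2\theta(x)$ near $b$, and then $h$ and $Y$ would be bounded. Lemma 4(b) now applies to $g=\theta(x)v$ and $\psi=\psi_2$. It gives $v=0$, and hence $h=0$, almost everywhere near $b$. So $Y$ is bounded, a contradiction. ∎

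**Theorem 2.** *Let $0<\alpha<1$, $0<\mu\le1$ and $\tau,T>0$. Consider (1) with $n=2$, $y=(x,z)$, and the autonomous analytic right-hand side*
$$
F=\big(u^2\,\Phi(x,z),\ u\,\theta(x)\big),\qquad u=z(t-\tau).\tag{9}
$$

*(a) The solution exists on $[0,T]$ for every history and every disturbance that is analytic near $[0,T]$.*

*(b) If $c_1$ is large enough, there is no $c_2$ for which the system is finite time stable with respect to $\{c_1,c_2,T\}$.*

*Consequently, for given $n\ge1$ and $s\ge1$, conditions (a) and (b) of Theorem 1 are equivalent for all $F$, $c_1$ and $T$ if and only if $s>1$ or $n=1$.*

*Proof.* (a) Suppose $b=t_{\max}\le T$. The delayed signal $u$ is bounded on $[0,b)$. The function $\psi=\phi(0)+\mu^{-\alpha}I^\alpha d$ is bounded on $[0,b]$. It is analytic near $b$, because
$$
I^\alpha d(t)=t^\alpha\int_0^1k(1-\sigma)\,d(t\sigma)\,d\sigma .
$$
Lemma 6, with $v=\mu^{-\alpha}u$ and $h=\mu^{-\alpha}u^2\Phi$, shows that the solution is bounded. This contradicts the definition of $t_{\max}$.

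(b) Put $b=\min\{T,\tau\}$ and take $a$ as in Lemma 5(b) with $\kappa=1$. Let $c_1\ge\sqrt{a^2+2}$, and consider the histories
$$
\phi_\nu(t)=\big(a,\ \sqrt2\sin(2\pi\nu t/\tau)\big),\qquad\nu=1,2,\dots
$$
On $[0,b]$ we have $u_\nu\to0$ and $u_\nu^2\to1$ weak-*. If the solutions were uniformly bounded there, a subsequence would converge uniformly to some $(\bar x,\bar z)$, by (3). Passing to the limit in (2) gives first $\bar z=0$ and then $\bar x=e^{-\lambda t}a+V(\bar x^2)$. This contradicts Lemma 5(b).

For the last assertion, Theorem 1 covers $s>1$ and also $n=1$. System (9) covers $s=1$ and $n=2$. For $n>2$, append components with zero right-hand side. ∎

**Remark 1.** Take $\mu=1$ and regard $u$ as an input. The same proof shows that
$$
{}^C\!D_0^\alpha x=u^2\Phi(x,z),\qquad{}^C\!D_0^\alpha z=u\,\theta(x)
$$
has a global solution for every initial state and every locally bounded measurable input. Yet the set reached from the single point $(a,0)$ within time $b$, with $|u|\le\sqrt2$, is unbounded. So this one control system violates the conclusion of the Lin–Sontag–Wang theorem at every order $0<\alpha<1$. At $\alpha=1$ the argument stops in Lemma 4, where $\gamma_j=0$ for $j\ge1$.

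When $\mu<1$, the exponential factor in (1) allows an infinite horizon.

**Theorem 3.** *Let $\mu<1$ and $c_1>0$. Let $F$ be independent of $t$, with $F(0,0)=0$. The following are equivalent.*

*(a) There is $C$ such that every undisturbed solution with $\|\phi\|_\infty\le c_1$ is global and satisfies $|y(t)|\le Ce^{-\lambda t}\|\phi\|_\infty$ for $t\ge0$.*

*(b) There is $\delta>0$ such that each solution with $\|\phi\|_\infty\le c_1$ and a measurable disturbance $\|d\|_\infty\le\delta$ is global and bounded.*

*Proof.* Let $R>c_1$, $\|\phi\|_\infty\le c_1$ and $\|d\|_\infty\le1$. As long as $|y|\le R$, (2) gives $|y(t)|\le e^{-\lambda t}(c_1+C_Rt^\alpha)$. Hence there is a time $T_R$ such that a solution which has not reached norm $R$ by $T_R$ never does. Taking $R=Cc_1+2$ and applying Lemma 1 on $[0,T_R]$, with $c_2=Cc_1+1$, proves (a)⇒(b).

Assume (b), and suppose that the undisturbed solutions have no common bound on $[0,\infty)$. By the previous paragraph, Lemma 2 applies. By Theorem 1, $t_*=\infty$. Let $\chi$ be smooth, equal to $1$ on $[0,2\tau]$ and to $0$ on $[3\tau,\infty)$. Put
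$$
g_\nu=(1-\chi)I^\alpha r_\nu,\qquad d_\nu^0=-I^{1-\alpha}g_\nu' .
$$
Since $r_\nu$ is supported in $[0,\tau]$, we have $|g_\nu'|\le C'(1+t)^{\alpha-2}$. By (4), $g'_\nu\to0$ locally uniformly. So $g_\nu'\to0$ in $L^1\cap L^\infty$, and $d_\nu^0\to0$ uniformly on $[0,\infty)$.

Consider
$$
\tilde y_\nu=\bar y+\chi Vr_\nu=e^{-\lambda t}\bar y(0)+V(\bar h+r_\nu+d_\nu^0),
$$
extended by $\phi_\nu$ to $[-\tau,0)$. It solves (1) with the disturbance
$$
d_\nu=d_\nu^0+\bar h+r_\nu-F(\tilde y_\nu,\tilde y_\nu(\cdot-\tau)).
$$
The difference $d_\nu-d_\nu^0$ vanishes for $t\ge4\tau$ and tends to zero uniformly. But $\tilde y_\nu$ is unbounded, which contradicts (b).

The undisturbed solutions therefore have a common bound, and along them $|F|\le L(|y(t)|+|y(t-\tau)|)$ for a constant $L$. Put $m(t)=\sup_{-\tau\le\sigma\le t}e^{\lambda\sigma}|y(\sigma)|$ and $L'=\mu^{-\alpha}L(1+e^{\lambda\tau})$. Then
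$$
e^{\lambda t}|y(t)|\le\|\phi\|_\infty+L'I^\alpha(e^{-\lambda\,\cdot}m)(t).
$$
Choose $t_1$ with $L'I^\alpha(e^{-\lambda\,\cdot})\le\frac12$ on $[t_1,\infty)$. Grönwall's inequality gives $m(t_1)\le E_\alpha(L't_1^\alpha)\|\phi\|_\infty$. For $t\ge t_1$, the last display gives $m(t)\le\max\{m(t_1),2\|\phi\|_\infty\}$. This proves (a). ∎

## 4. Applications

We apply the preceding lemmas to three natural attempts at weakening the criteria. In each example $0<\alpha<1$, $0<\mu\le1$ and $\tau,T>0$ are arbitrary, and $d=0$. Each system fails to be finite time stable for every $c_2$ once $c_1$ is large.

**Example 1** (Global asymptotic stability is not enough). Let $\ell=4\tau^\alpha/(\mu^\alpha\Gamma(1+\alpha))$. Choose a smooth function $\beta$ with $|\beta|\le1$, $\beta=0$ on $[-\ell,\ell]$, and $\beta(\sigma)=\sin\sigma$ for $\sigma\ge\ell+1$. For $y=(x,z)$, take
$$
F=\Big(-\tanh x+u^2(u-\tanh z)^2\Phi(x,z),\ \ (u-\tanh z)\,\theta(x)\Big),\qquad u=\beta\big(e^{-\lambda\tau}z(t-\tau)-z(t)\big).
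$$

*Existence.* Every history gives a global solution, by Lemma 6 with $v=\mu^{-\alpha}(u-\tanh z)$, $\psi_1=x(0)-\mu^{-\alpha}I^\alpha\tanh x$ and $\psi_2=z(0)$.

*Stability.* Since $|F_2|\le2$, (2) and (3) give $|e^{-\lambda\tau}z(t-\tau)-z(t)|\le\ell$ for $t\ge\tau$. Hence
$$
F=\big(-\tanh x,\ -\theta(x)\tanh z\big)\quad\text{for }t\ge\tau.\tag{10}
$$
If $\|\phi\|_\infty\le\ell/4$, the same formula holds for $t<\tau$ as long as $|z|\le\ell/2$. Lemma 5(a) then gives $|z(t)|\le|z(0)|$ and $|x(t)|\le|x(0)|$ for all $t\ge0$.

*Attractivity.* For $\mu<1$, (2) and (10) give $|y(t)|\le C_\phi(1+t^\alpha)e^{-\lambda t}$. For $\mu=1$, (10) and Lemma 5(a) show that $y$ is bounded. Each component $\xi$ thus satisfies $\xi=\xi(0)+I^\alpha h$, where $h=-c(t)\xi$ and $0<c_0\le c(t)\le1$ for $t\ge\tau$. By variation of constants [7],
$$
\xi=E_\alpha(-t^\alpha)\xi(0)+\rho*(h+\xi),
$$
where $\rho(t)=-\frac{d}{dt}E_\alpha(-t^\alpha)$ is a probability density on $(0,\infty)$. So $\limsup|\xi|\le(1-c_0)\limsup|\xi|$, and $\xi\to0$.

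*No finite time bound.* Take $\phi_\nu(0)=(a,0)$ and
$$
\phi_\nu(t-\tau)=\big(0,\ e^{\lambda\tau}(2\ell+1+(\nu t\bmod2\pi))\big),\qquad0\le t<\tau .
$$
On $[0,\tau)$ we have $|z_\nu|\le\ell/2$, so $u_\nu=\sin(\nu t+2\ell+1-z_\nu)$. Suppose the system were finite time stable for a ball containing these histories. By Lemma 1 and (3), a subsequence of the solutions would converge uniformly on $[0,\min\{T,\tau\}]$ to some $(\bar x,\bar z)$. Then $u_\nu\to0$ and $u_\nu^4\to\frac38$ weak-*. We get $\bar z=-V(\theta(\bar x)\tanh\bar z)$, so $\bar z=0$ by Grönwall's inequality. Therefore
$$
\bar x=e^{-\lambda t}a+V\big(\tfrac38\bar x^2-\tanh\bar x\big),
$$
which contradicts Lemma 5(b) for large $a$.

Thus the uniformity of global asymptotic stability proved in [5] also fails at every order $0<\alpha<1$, and the disturbances cannot be dropped from Theorem 3.

**Example 2** (A polynomial right-hand side is not enough). Let $m>4/\alpha$ be an odd integer. For $y=(x,z,w)$, take
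$$
F=\Big(u^2x^2\big(1-x^m(z^2+w^2)\big),\ \ w^{2m},\ \ u\Big),\qquad u=w(t-\tau).
$$
The histories $(a,0,\sqrt2\sin(2\pi\nu t/\tau))$ exclude finite time stability exactly as in Theorem 2(b). We show that every history nevertheless gives a global solution.

Suppose $b=t_{\max}<\infty$. By (3), $w$ and $z$ are Hölder continuous of order $\alpha$ on $[0,b]$, so $x$ must be unbounded. If $w\equiv0$ on $[0,b]$, then $u=0$ almost everywhere and $x$ is bounded. So $w\not\equiv0$. We claim that
$$
z(t)^2+w(t)^2\ge c(b-t)^2\quad\text{near }b,\text{ for some }c>0.\tag{11}
$$
This is clear unless $z(b)=w(b)=0$. In that case $w^{2m}\le C(b-t)$, and Lemma 4(a) applies with $g=w^{2m}$ and $J=1$. Its coefficient $\gamma_1m_1$ is positive, which gives (11).

Since $F_1\ge0$ for $x\le0$, Lemma 5(a) gives $x\ge-|x(0)|$. By (11), $F_1(\sigma)\le0$ whenever $\sigma\le t$ is near $b$ and $x(\sigma)^m\ge1/(c(b-t)^2)$. So Lemma 5(a) also gives $x(t)\le C(b-t)^{-2/m}$. Consequently $F_1\le C(b-t)^{-4/m}$. As $4/m<\alpha$, the function $I^\alpha F_1$ is bounded above. So $x$ is bounded, a contradiction.

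**Example 3** (Continuous histories are not enough, even for $n=1$). Take
$$
F=y^3\big(1-4(u-\sin y)^2\big),\qquad u=y(t-\tau).
$$
As in [19], escape requires a delayed signal that oscillates infinitely often.

Let $\phi$ be continuous and suppose $b=t_{\max}<\infty$. Then $|u-u(b)|\le\frac14$ on some interval $[t_0,b]$. Choose $\epsilon\in\{-1,1\}$ with $|u(b)-\epsilon|\ge1$. Choose levels $R_-<0<R_+$ with $\sin R_\pm=\epsilon$ and $|R_\pm|>\max_{[0,t_0]}|y|$. For $t\ge t_0$ and $y$ near these levels, $yF<0$. By Lemma 5(a), neither level is reached. So $y$ is bounded, a contradiction.

On the other hand, the solution of $\bar y=e^{-\lambda t}a+V(\bar y^3)$ is positive, so $\bar y^3\ge\bar y^2-1$. By Lemma 5(b), it escapes by time $\min\{T,\tau\}$ when $a$ is large. It solves our system for any history with $\phi(0)=a$ and $\phi(t-\tau)=\sin\bar y(t)$ before the escape time. By Lemma 1, the system is not finite time stable for any $c_2$ when $c_1\ge\max\{a,1\}$. So measurable histories are needed in Theorem 1(c).

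## 5. Conclusion

For locally Lipschitz GPFSs of order $0<\alpha<1$ with one constant delay, we have determined when existence of solutions for all measurable histories in a ball guarantees a finite time bound. In dimension one it always does. In higher dimensions it does if existence persists under small disturbances of any one Gevrey order $s>1$, while persistence under analytic disturbances is not sufficient. The obstruction comes from the memory of the fractional derivative and is absent from autonomous systems of integer order.

Two questions are left open. One is whether the exact borderline for the disturbances is quasi-analyticity. The other is whether a polynomial counterexample exists in the plane.
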